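# A SHORT PROOF OF THE GLOBAL CONVERGENCE THEOREMS FOR THE TRUST-REGION ALGORITHM OF EL-ALEM AND EL-SOBKY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the two global convergence theorems of El-Alem and El-Sobky for their active-set trust-region algorithm. The hypotheses are those of the original proof. They consist of smoothness, boundedness, uniformly independent equality gradients, and a standing assumption: the inequality penalty parameter is eventually constant, and its update test holds at all later trial steps. The conclusions are slightly stronger than the original ones. Two examples show that the standing assumption can be neither dropped nor restricted to accepted steps. The first also refutes the unconditional "Fritz John or KKT" alternative stated at the end of the original paper.

**Key Words:** Nonlinear programming, trust region, global convergence, active set, augmented Lagrangian, penalty parameter.

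**AMS subject classifications.** 65K05, 90C30.

## 1. Introduction

This paper concerns the algorithm of El-Alem and El-Sobky (1997)[5] for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0,$$

where $f:\Re^n\to\Re$, $h:\Re^n\to\Re^m$, $g:\Re^n\to\Re^p$, and $m<n$. Let $W(x)$ be the diagonal matrix whose $i$th entry is $1$ if $g_i(x)\ge0$ and $0$ otherwise. The algorithm works with the functions

$$l=f+\lambda^Th+\mu^Tg,\qquad L=l+\frac\rho2\|Wg\|^2,\qquad \Phi=L+r\|h\|^2,$$

and it adjusts both penalty parameters $\rho$ and $r$. Its progress is measured by

$$\theta_k=\|h_k\|,\qquad \chi_k=\|Z_k^T\nabla_xl_k\|+\|\nabla g_kW_kg_k\|,$$

where the columns of $Z_k$ are an orthonormal basis of the null space of $\nabla h_k^T$.

The main results of [5], Theorems 8.1 and 8.2, state that $\theta_k\to0$ and $\liminf\chi_k=0$. They are proved under five problem assumptions and a standing assumption on the update of $\rho$, all recalled in Section 3. The proof follows the line of El-Alem (1991)[4] and Dennis, El-Alem, and Maciel (1997)[3]. It uses eighteen lemmas, and each theorem needs separate estimates for bounded and for unbounded $\{r_k\}$. We know of no other proof for this algorithm.

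We prove both theorems, under the same hypotheses, from five short lemmas. No estimate depends on whether $\{r_k\}$ is bounded, and no bound on its growth is needed. There are two main steps. First, the predicted reductions satisfy $\sum Pred_k/r_k<\infty$. Second, an iteration with $\chi_k\ge\varepsilon$ and $\theta_k$ sufficiently small leaves $r$ unchanged and predicts a reduction of at least a constant times $1/r$. The threshold on $\theta_k$ does not depend on $r$.

Several ingredients are known. The Cauchy decrease estimate is due to Powell (1975)[10]. Division of the merit function by its penalty parameter is used by Byrd, Gilbert, and Nocedal (2000)[2], by Sun and Nocedal (2024)[11], and, to obtain square summability, by Li and Milz (2026)[8]. It also appears in [5], between consecutive increases of $r$. The methods of [2], [8], and [11] penalize the norm of the violation rather than its square, so their analyses do not apply directly here.

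Gomes, Maciel, and Martínez (1999)[7] analyze a related method with a squared violation and a nonmonotone penalty parameter. The closest precedent we know for our second step is the filter analysis of Fletcher, Leyffer, and Toint (2002)[6]. There, a radius that is reset at each iteration meets a range of acceptable values before it can shrink to the order of the violation. Our contribution is to run such an argument on $\Phi$, uniformly in $r$, by a term-by-term comparison (Lemma 7.2).

Sections 2 and 3 state the algorithm and the assumptions. Section 4 contains the two examples and is not used afterwards. The whole proof is in Sections 5–8. Section 9 contains closing remarks.

A subscript $k$ indicates evaluation at $(x_k,\lambda_k,\mu_k)$. The columns of $\nabla h$ and $\nabla g$ are the constraint gradients. Norms are Euclidean.

## 2. Algorithm Outline

This section restates the algorithm of [5]. Iteration $k$ consists of one or more *trials* made from $x_k$. Quantities that belong to a trial, such as $\delta$, $s$, $r$, and $Pred$, carry no subscript. They receive the subscript $k$ when the trial is accepted.

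### 2.1. Computing a Trial Step

Let $H_k$ be the Hessian of $l$ or a symmetric approximation to it, and put

$$q_k(s)=l_k+\nabla_xl_k^Ts+\tfrac12s^TH_ks+\tfrac{\rho_k}2\|W_k(g_k+\nabla g_k^Ts)\|^2 .$$

Given a radius $\delta$, the step is $s=s^n+s^t$. The normal component $s^n$ lies in the range of $\nabla h_k$ and minimizes $\|h_k+\nabla h_k^Ts^n\|$ subject to $\|s^n\|\le\zeta\delta$, where $\zeta\in(0,1)$ is fixed.

The tangential component $s^t$ lies in the range of $Z_k$ and minimizes $q_k(s^n+s^t)$ subject to $\|s^t\|\le\Delta=(\delta^2-\|s^n\|^2)^{1/2}$. If $\theta_k>0$ and $Z_k^T\nabla q_k(s^n)=0$, then $s^t=0$ is taken. Writing $\tau=\|s\|$, we have

$$\tau\le\delta,\qquad \Delta\ge\sqrt{1-\zeta^2}\,\delta. \tag{2.1}$$

### 2.2. Testing the Step and Updating the Parameters

Let $x_+=x_k+s$. The multiplier $\mu_+$ minimizes $\|Z(x_+)^T(\nabla f(x_+)+\nabla g(x_+)\mu)\|$ over all $\mu\ge0$ with $W(x_+)\mu=\mu$. The multiplier $\lambda_+$ equals $\lambda_k$ if $\|\nabla_xl(x_+,\lambda_k,\mu_+)\|$ is within a fixed tolerance. Otherwise it minimizes $\|\nabla_xl(x_+,\lambda,\mu_+)\|$. Define

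$$\begin{aligned}
N&=\theta_k^2-\|h_k+\nabla h_k^Ts\|^2\ \ge 0,\\
P&=q_k(0)-q_k(s)-(\lambda_+-\lambda_k)^T(h_k+\nabla h_k^Ts)-(\mu_+-\mu_k)^T(g_k+\nabla g_k^Ts),\\
Pred&=P+rN,\\
Ared&=\Phi(x_k,\lambda_k,\mu_k;\rho_k;r)-\Phi(x_+,\lambda_+,\mu_+;\rho_k;r).
\end{aligned}$$

The penalty parameter of the trial is

$$r=\begin{cases}r_{k-1}&\text{if }P+\tfrac12r_{k-1}N>0,\\ \beta-2P/N&\text{otherwise,}\end{cases} \tag{2.2}$$

with $r_0=1$ and $\beta=0.1$. As in [5], we consider runs in which each operation is defined, so $N>0$ in the second case. Inspection of the two cases gives

$$r\ge r_{k-1}\ge1,\qquad Pred>\tfrac12rN,\qquad P>0\ \Rightarrow\ r=r_{k-1}. \tag{2.3}$$

The update of $\rho$ follows Yuan (1995)[12]. Put $b_k=\|\nabla g_kW_kg_k\|$ and $Tpred=q_k(0)-q_k(s^t)-(H_ks^n)^Ts^t$. The update is governed by the test

$$\tfrac12Tpred-(\mu_+-\mu_k)^T(g_k+\nabla g_k^Ts)\ \ge\ \sigma_kb_k\min\{b_k,\Delta\}. \tag{2.4}$$

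### 2.3. Main Algorithm

**Algorithm 2.1.**

*Step 0.* Choose $x_1$, constants $0<\alpha_1<1<\alpha_2$, $0<\eta_1<\eta_2<1$, $0<\delta_{\min}<\delta_{\max}$, tolerances $\varepsilon_1,\varepsilon_2$, and $\delta\in[\delta_{\min},\delta_{\max}]$. Compute $\mu_1,\lambda_1$ at $x_1$ as above, with $\lambda_0=0$. Set $\rho_1=\sigma_1=1$ and $k=1$.

*Step 1.* Stop if $\chi_k+\theta_k\le\varepsilon_2$.

*Step 2.* Compute $s$, and stop if $\tau\le\varepsilon_1$. Compute $\mu_+$, $\lambda_+$, and $r$.

*Step 3.* If $Ared<\eta_1Pred$, reject the trial, replace $\delta$ by $\alpha_1\tau$, and return to Step 2.

*Step 4.* Accept $(x_+,\lambda_+,\mu_+)$ as the next iterate. Replace $\delta$ by $\max\{\delta,\delta_{\min}\}$ if $Ared<\eta_2Pred$, and by $\min\{\delta_{\max},\max\{\delta_{\min},\alpha_2\delta\}\}$ otherwise.

*Step 5.* If the accepted trial satisfies (2.4), keep $\rho$ and $\sigma$. Otherwise double $\rho$ and halve $\sigma$. Increase $k$ by one and return to Step 1.

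The text and the formal listing of [5] treat equality in (2.4) differently. Nothing below depends on this choice. As usual, statements about limits refer to runs with infinitely many iterations, with the tolerances $\varepsilon_1,\varepsilon_2$ allowed to be zero.

## 3. Assumptions

Let $\Omega$ be a convex set containing all iterates and trial points.

**Problem Assumptions:**

- **A₁.** $f$, $h$, and $g$ are of class $C^2$ on $\Omega$.
- **A₂.** $\nabla h$ has rank $m$ on $\Omega$.
- **A₃.** $f$, $h$, $g$, their first and second derivatives, and $(\nabla h^T\nabla h)^{-1}$ are bounded on $\Omega$.
- **A₄.** The multipliers $\mu$ computed in the run are bounded.
- **A₅.** The matrices $H_k$ are bounded.

The theorems of [5] also rest on the standing assumption made at (4.6) of that paper. We split it into two parts.

**Standing Assumption:**

- **A₆.** There is an index $\bar k$ such that $\rho_k=\bar\rho$ and $\sigma_k=\bar\sigma$ for all $k\ge\bar k$.
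- **A₇.** Inequality (2.4) holds in every trial of every iteration $k\ge\bar k$.

The notation of [5] does not distinguish accepted from rejected steps in (4.6). Assumption A₇ is the form used there: Lemma 6.3 of [5] depends on (4.6), and the proof of its Theorem 8.2 applies that lemma to rejected steps. Example 4.2 shows that this reading is necessary.

## 4. The Role of the Standing Assumption

Every kind of stationary point defined in [5], whether KKT or Fritz John, feasible or infeasible, satisfies $h=0$ and $\nabla gWg=0$. In each of the following examples, no subsequence satisfies these two equations in the limit.

Both examples satisfy A₁–A₅ with $\Omega$ a compact segment. We take $\eta_1=1/10$, zero stopping tolerances, and the minimum-norm choice of $\mu_+$.

**Example 4.1.** *Without A₆, $\theta_k$ may stay bounded away from zero.*

Let $x=(u,y)$, $x_1=0$, $\zeta\delta_{\min}\ge1$, $H_k=0$, and

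$$f=0,\qquad h=-2+2u+4u^2-3u^3,\qquad g=u+2 .$$

We have $h'\ge1$ on $[0,1]$. The pair $(h,h')$ equals $(-2,2)$ at $u=0$ and $(1,1)$ at $u=1$, so the normal step leads from each of these points to the other. All multipliers and tangential steps vanish. Hence (2.4) always fails, and $\rho_k=2^{k-1}$.

By induction, $u_k=0$ for odd $k$ and $u_k=1$ for even $k$, with the following values. Rule (2.2) increases $r$ exactly at the odd iterations.

| $k$ | $P$ | $N$ | $r_k$ | $Ared$ | $Ared/Pred$ |
|---|---|---|---|---|---|
| odd | $-\frac52\rho_k$ | $4$ | $\frac54\rho_k+\frac1{10}$ | $P+3r_k$ | $\frac{25\rho_k+6}{50\rho_k+8}$ |
| even | $\frac52\rho_k$ | $1$ | $\frac58\rho_k+\frac1{10}$ | $P-3r_k$ | $\frac{25\rho_k-12}{125\rho_k+4}$ |

Both ratios exceed $1/7$, since $\rho_k\ge2$ for even $k$. Thus every trial is accepted, and $\theta_k$ alternates between $2$ and $1$.

Here $\rho_k\to\infty$ and $\|W_kg_k\|\ge2$. Consequently Lemma 4.3 of [5], and the "Fritz John or KKT" alternative in its Section 9, are false under A₁–A₅ alone.

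**Example 4.2.** *If A₆ holds and (2.4) is required only of accepted trials, $\chi_k$ may stay bounded away from zero.*

Let $\psi(u)=\max\{u,0\}^3$. Choose $\varphi\ge0$, zero for $u\le0$ and smooth for $u>0$, such that $\varphi(4u)=4\varphi(u)$ and $\varphi=3$ on $[2/3,1]$. The product $\psi\varphi$ is $C^2$, because its $j$th derivative is $O(u^{4-j})$ as $u\downarrow0$. With $x=(u,w,y)$, put

$$f=-2u+w\psi(u)\varphi(u),\qquad h=y,\qquad g=(1-u,\ 1-w\psi(u))^T .$$

Take $H_k=-e_1e_1^T$, $\alpha_1=1/4$, $\alpha_2=2$, $\delta_{\min}=1$, initial radius $1$, and $x_1=(-1/3,0,0)$. We show by induction that iteration $k$ starts at $(u_k,0,0)$, where $u_k=-\frac43 4^{-k}$, with radius $1$, zero multipliers, and $\rho=\sigma=r=1$.

At such a point $q_k(s)-q_k(0)=-(3-u_k)e_1^Ts$, so $s=\delta e_1$. The multiplier problem at $x_+$ minimizes $(2+\mu^{(1)})^2+\psi^2(\varphi-\mu^{(2)})^2$ over $\mu\ge0$. Hence $\mu_+=(0,\varphi(u_k+\delta))^T$, $\lambda_+=0$, and

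$$Pred=P=(3-u_k)\delta-\varphi(u_k+\delta),\qquad Ared=Pred-\delta^2/2 .$$

If $\delta=4^{-j}$ with $0\le j<k$, then $|u_k|\le\delta/3$ and $\varphi(u_k+\delta)=3\delta$. Thus $0<Pred\le\delta^2/3$ and $Ared<0$, so the trial is rejected.

If $\delta=4^{-k}$, then $u_k+\delta=u_{k+1}<0$. Thus $\mu_+=0$ and $Pred=(3-u_k)\delta$, so the trial is accepted. Test (2.4) holds strictly, because $\frac12(3-u_k)\delta>(1-u_k)\delta$. The next radius is $1$, which completes the induction.

Along this run $\chi_k\ge b_k=1-u_k>1$.

## 5. Technical Lemmas

From now on A₁–A₆ hold and $k\ge\bar k$. The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants $K_i$, do not depend on the iteration, the trial, or $r$.

By A₃, the singular values of $\nabla h_k$ lie in a fixed interval $[c,C]$. Each $\lambda_+$ is an earlier multiplier or a least-squares solution, so the multipliers $\lambda$ are bounded. Hence $\{L_k\}$ is bounded, and the gradient and Hessian of $q_k$ are bounded on the ball $\|s\|\le\delta_{\max}$, uniformly in $k$.

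We recall the Cauchy estimate. Suppose a quadratic has a gradient of norm $a$ at the origin and a Hessian of norm at most $C$. A steepest descent step of length $\xi=\min\{R,a/C\}$ lowers it by at least $a\xi-C\xi^2/2\ge a\xi/2$. Minimization over the ball of radius $R$ therefore lowers it by at least

$$\tfrac12a\min\{R,a/C\}. \tag{5.1}$$

The first lemma concerns the normal component.

**Lemma 5.1.** *Assume A₁–A₆. Every trial satisfies*

$$N\ge K_1\theta_k\min\{\theta_k,\delta\},\qquad \|h_k+\nabla h_k^Ts\|\le\theta_k,\qquad \|s^n\|\le C\theta_k .$$

*Proof.* We have $\nabla h_k^Ts=\nabla h_k^Ts^n$. The gradient of $v\mapsto\|h_k+\nabla h_k^Tv\|^2$ at the origin is $2\nabla h_kh_k$. It lies in the range of $\nabla h_k$ and has norm at least $c\theta_k$, so (5.1) gives the first inequality. The second restates $N\ge0$. It yields $c\|s^n\|\le\|\nabla h_k^Ts^n\|\le2\theta_k$, which gives the third. □

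The second lemma bounds the predicted reduction of a rejected trial.

**Lemma 5.2.** *Assume A₁–A₆. Every rejected trial satisfies*

$$Pred\ \le\ K_2\tau^2+K_2r\tau^2(\theta_k+\tau^2)\ \le\ K_3r\tau^2 .$$

*Proof.* Put $l_+(x)=l(x,\lambda_+,\mu_+)$. The definitions give

$$\begin{aligned}
Pred-Ared={}&\big[l_+(x_+)-l_+(x_k)-\nabla l_+(x_k)^Ts-\tfrac12s^TH_ks\big]\\
&+\tfrac{\bar\rho}2\big[\|W(x_+)g(x_+)\|^2-\|W_k(g_k+\nabla g_k^Ts)\|^2\big]\\
&+r\big[\|h(x_+)\|^2-\|h_k+\nabla h_k^Ts\|^2\big].
\end{aligned}$$

The first bracket is at most $C\tau^2$ by Taylor's theorem.

Each index $i$ contributes at most $C\tau^2$ to the second bracket. Indeed, if $g_i(x_k)<0$, then $\max\{g_i(x_+),0\}\le C\tau$. If $g_i(x_k)\ge0$, then $\max\{g_i(x_+),0\}^2\le g_i(x_+)^2$, while $g_i(x_+)$ and its linearization are bounded and differ by at most $C\tau^2$.

The third bracket is at most $C\tau^2(\theta_k+\tau^2)$, because $\|h(x_+)\|\le\|h_k+\nabla h_k^Ts\|+C\tau^2$ and $\|h_k+\nabla h_k^Ts\|\le\theta_k$.

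Rejection means that $(1-\eta_1)Pred<Pred-Ared$, and the first inequality follows. The second holds because $r\ge1$ and $\theta_k,\tau$ are bounded. □

## 6. Sufficient Decrease in the Model

Away from stationarity, $P$ is at least a multiple of the radius, provided the violation is small compared with the radius. This is the counterpart of Lemma 6.3 of [5].

**Lemma 6.1.** *Assume A₁–A₆. For each $\varepsilon>0$ there is $\kappa\in(0,1]$ such that, in every trial satisfying (2.4),*

$$\chi_k\ge\varepsilon\ \text{ and }\ \theta_k\le\kappa\delta\quad\Longrightarrow\quad P\ge\kappa\delta .$$

*Proof.* Put $T=q_k(s^n)-q_k(s)$ and $a=\|Z_k^T\nabla q_k(s^n)\|$. By (5.1) and (2.1), $T\ge c\,a\min\{a,\delta\}$.

Since $\|s-s^t\|=\|s^n\|\le C\theta_k$, both $q_k(0)-q_k(s)$ and $Tpred$ differ from $T$ by at most $C\theta_k$. By Lemma 5.1, the term of $P$ containing $\lambda_+-\lambda_k$ also has absolute value at most $C\theta_k$. With (2.4) and (2.1), this gives

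$$\begin{aligned}
P&\ge\tfrac12T+\big[\tfrac12Tpred-(\mu_+-\mu_k)^T(g_k+\nabla g_k^Ts)\big]-C\theta_k\\
&\ge c\,a\min\{a,\delta\}+c\,b_k\min\{b_k,\delta\}-C\theta_k .
\end{aligned}$$

From $\nabla q_k(0)=\nabla_xl_k+\bar\rho\nabla g_kW_kg_k$ we obtain

$$\varepsilon\le\chi_k\le a+(1+\bar\rho)b_k+C\theta_k .$$

Since $\theta_k\le\kappa\delta_{\max}$, for small $\kappa$ this forces $\max\{a,b_k\}\ge\omega$, where $\omega=\varepsilon/(4+2\bar\rho)$. Therefore

$$P\ge\big(c\,\omega\min\{\omega/\delta_{\max},1\}-C\kappa\big)\delta,$$

which is at least $\kappa\delta$ when $\kappa$ is small enough. □

## 7. Intermediate Results

This section carries out the two main steps described in the introduction.

**Lemma 7.1.** *Assume A₁–A₆. Then $\sum_{k\ge\bar k}Pred_k/r_k<\infty$.*

*Proof.* Let $L_{\inf}=\inf_{k\ge\bar k}L_k$ and $\Psi_k=(L_k-L_{\inf})/r_k+\theta_k^2\ge0$. Since $r_{k+1}\ge r_k$,

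$$\eta_1\frac{Pred_k}{r_k}\le\frac{Ared_k}{r_k}=\Psi_k-\Big(\frac{L_{k+1}-L_{\inf}}{r_k}+\theta_{k+1}^2\Big)\le\Psi_k-\Psi_{k+1}.$$

Summing over $k$ proves the lemma. □

The next lemma shows that, at a nearly feasible nonstationary point, backtracking never leaves the range of radii covered by Lemma 6.1, however large $r$ is.

**Lemma 7.2.** *Assume A₁–A₇. For each $\varepsilon>0$ there are $\gamma,\nu>0$ such that*

$$\chi_k\ge\varepsilon\ \text{ and }\ \theta_k\le\gamma\quad\Longrightarrow\quad r_k=r_{k-1}\ \text{ and }\ Pred_k\ge\nu/r_k .$$

*Proof.* Take $\kappa$ from Lemma 6.1 and put $M=1/(\alpha_1\kappa)$. Choose $\gamma>0$ so that

$$\gamma\le\kappa\delta_{\min},\qquad K_2M\gamma<\kappa,\qquad K_2M^2(\gamma+M^2\gamma^2)<K_1. \tag{7.1}$$

We claim that every trial of iteration $k$ satisfies $\theta_k\le\kappa\delta$. The first trial does, because its radius is at least $\delta_{\min}$.

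Suppose that some trial satisfies this inequality and its successor does not. The former is then rejected, and $\kappa\alpha_1\tau<\theta_k$, that is, $\tau<M\theta_k$. For this trial, Lemma 6.1 gives $P\ge\kappa\tau$. Lemma 5.1 gives $N\ge K_1\theta_k^2$, since $\theta_k\le\delta$. By Lemma 5.2,

$$\kappa\,\tau+K_1\,r\theta_k^2\ \le\ Pred\ \le\ (K_2M\gamma)\,\tau+K_2M^2(\gamma+M^2\gamma^2)\,r\theta_k^2 .$$

By (7.1), each coefficient on the right is smaller than the corresponding one on the left. As $\tau>0$, this is impossible, and the claim follows.

Lemma 6.1 now gives $Pred\ge P\ge\kappa\delta>0$ in every trial, so $r=r_{k-1}$ throughout the iteration by (2.3). A rejected trial satisfies $\kappa\tau\le Pred\le K_3r\tau^2$, so the next radius is at least $\alpha_1\kappa/(K_3r)$. The first radius is at least $\delta_{\min}\ge\delta_{\min}/r$. The lemma follows with $\nu=\kappa\min\{\delta_{\min},\alpha_1\kappa/K_3\}$. □

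## 8. Global Convergence Theory

The following two theorems contain Theorems 8.1 and 8.2 of [5]. The first does not need A₇.

**Theorem 8.1.** *Assume A₁–A₆. In a run with infinitely many iterations, $\sum_k\|h_k\|^2<\infty$. In particular,*

$$\lim_{k\to\infty}\|h_k\|=0 .$$

*Proof.* By (2.3) and Lemma 5.1, every trial satisfies

$$Pred/r\ge\tfrac12K_1\theta_k\min\{\theta_k,\delta\}. \tag{8.1}$$

For a rejected trial, Lemma 5.2 then gives $\frac12K_1\theta_k\min\{\theta_k,\tau\}\le K_3\tau^2$. Hence $\tau\ge\min\{1,K_1/(2K_3)\}\,\theta_k$, and the next radius is at least $c\theta_k$. The first radius is also at least $c\theta_k$, because $\theta_k$ is bounded. Thus (8.1) yields $Pred_k/r_k\ge c\theta_k^2$, and Lemma 7.1 completes the proof. □

**Theorem 8.2.** *Assume A₁–A₇. In a run with infinitely many iterations,*

$$\liminf_{k\to\infty}\big[\,\|Z_k^T\nabla_xl_k\|+\|\nabla g_kW_kg_k\|\,\big]=0 .$$

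*More precisely, if $r_k>r_{k-1}$ for infinitely many $k$, then $\chi_k\to0$ along those $k$. Otherwise $\chi_k\to0$ along the whole sequence.*

*Proof.* Fix $\varepsilon>0$. By Theorem 8.1 and Lemma 7.2, every sufficiently large $k$ with $\chi_k\ge\varepsilon$ satisfies

$$r_k=r_{k-1},\qquad Pred_k/r_k\ge\nu/r_k^2 .$$

The equality settles the first case. In the second case $r_k$ is eventually constant, so the inequality and Lemma 7.1 allow only finitely many such $k$. □

These theorems also describe limit points. Let $x_*\in\Omega$ be a limit of iterates along which $\chi_k\to0$, and pass to a subsequence with $\mu_k\to\mu_*$. The maps $Wg$ and $ZZ^T$ are continuous. Hence at $x_*$ we have $h=0$ and $\nabla gWg=0$, and $\nabla f+\nabla g\,\mu_*$ lies in the range of $\nabla h$. The construction of $\mu_k$ gives $\mu_*\ge0$ and $(\mu_*)_ig_i(x_*)\ge0$. So $x_*$ is a KKT point if it is feasible, and an infeasible KKT point in the sense of [5, Definition 4.1] if it is not.

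Finally, the termination statement of [5] holds even without A₇.

**Corollary 8.3.** *Assume A₁–A₆. If $\varepsilon_1,\varepsilon_2>0$, the algorithm stops after finitely many trials.*

*Proof.* A rejection multiplies the radius by at most $\alpha_1$, so Step 2 allows only finitely many trials in each iteration. Suppose there are infinitely many iterations. Then $\delta_k>\varepsilon_1$ and $\theta_k\to0$, so eventually $\chi_k\ge\varepsilon_2/2$. By A₆, accepted trials satisfy (2.4). Lemma 6.1 therefore gives $Pred_k\ge P_k\ge\kappa\varepsilon_1$ for all large $k$. By (2.3), $r_k$ is eventually constant, which contradicts Lemma 7.1. □

## 9. Concluding Remarks

We proved the two convergence theorems of El-Alem and El-Sobky under the hypotheses used in their proof. The argument also shows that the equality violations are square summable, and it identifies a subsequence along which the stationarity measure vanishes.

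The proofs of Theorems 8.1 and 8.2 use the optimality of $s^n$ and $s^t$ only through (5.1), and the multipliers only through their boundedness. They remain valid for components that attain a fixed fraction of the Cauchy decrease, and for any bounded multiplier estimates.

No convergence claim is made when $\rho_k\to\infty$. Example 4.1 shows that a stationarity result in that case would need further hypotheses or a change to the algorithm.
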